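# The exact time-accuracy trade-off of learned convex optimization with a Gaussian operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a convex, possibly nonsmooth problem $\min_x F(x)+G(Lx)$ can be solved in $n$ iterations when $L$ is a large Gaussian matrix, accessed through a sublinear number of products with $L$ and $L^*$. The functions $F$ and $G$ do not depend on $L$ and need not be separable. We assume that the associated state evolution equations have a nondegenerate solution and that the problem is not scale invariant. For every fixed $n$, in the limit of large dimension, the least relative squared distance to the solution that any solver can reach equals the probability that an explicit branching process survives $2n+1$ generations. One primal-dual iteration with smoothed proximal operators attains this value for all $n$. A hybrid gradient method with constant step sizes and a random start has exactly twice the optimal error. For regularized least-squares inverse problems, where the data depend on $L$, the lower bound persists. There it is attained up to a constant factor if a better denoiser than the proximal operator is available.

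## 1 Introduction

Large convex problems in imaging and statistics often have the form

$$\min_{x\in\mathbb R^d}\ \bigl[F(x)+G(Lx)\bigr],\tag{1.1}$$

where $L$ is an $m\times d$ matrix and $F,G$ are proper, convex and lower semicontinuous. The running time of a solver is typically dominated by products with $L$ and $L^*$. When time is limited, one can fix the number $n$ of iterations and train the solver for that budget [1, 13].

Banert, Ringh, Adler, Karlsson and Öktem [1] train primal-dual schemes with memory in this way. They close by asking for a theorem that relates $n$ to the distance between the output of the trained solver and the true solution, and for the properties of the problem that govern this relation. They also ask whether training produces the rate $O(1/n^2)$. Worst-case lower bounds [15, 20] do not settle these questions, because a trained solver has to be good on only one distribution. Generalization bounds [23] certify a given trained solver, but do not identify the best attainable accuracy.

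We answer the first question exactly when $L$ has independent Gaussian entries, $F$ and $G$ do not depend on $L$, and $m,d\to\infty$ proportionally with $n$ fixed. Under Assumption 3.2, the Hermite expansions of the two proximal operators define two probability distributions on the nonnegative integers. Use them alternately as offspring laws of a branching process. Theorem 3.5 states that

$$\text{least attainable value of }\frac{\|x_n-\bar x\|^2}{\|\bar x\|^2}\ \longrightarrow\ \mathbb P(\text{generation }2n+1\text{ is nonempty}).$$

The lower bound allows unlimited memory, arbitrary nonlinear operations, and any $o(d)$ products per iteration. The matching method needs one product with $L$ and one with $L^*$ per iteration. The primal-dual hybrid gradient (PDHG) method [8] without extrapolation, suitably tuned and started, loses exactly a factor of two.

Convexity forces the branching process to be subcritical or critical. Least-squares data terms give the subcritical case and a geometric rate. Basis pursuit is critical, and its optimal squared error is asymptotic to an explicit multiple of $n^{-2}$. When the data depend on $L$, as in inverse problems, we obtain the same lower bound and, given a suitable denoiser, an upper bound within a constant factor.

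Average-case optimal methods are known for quadratic objectives, where orthogonal polynomials are available [9, 21]; see [6] for lower bounds on matrix-vector queries. The closest nonlinear results are those of Celentano, Montanari and Wu [7] and Montanari and Wu [19]. They show that Bayes approximate message passing (AMP) is the best first-order method for estimating a planted signal. Our target is instead the minimizer of (1.1), which is itself a function of $L$. To our knowledge, the exact optimal error for this task has not been determined beyond linear optimality conditions.

Several ingredients come from the AMP literature.

- Gaussian conditioning and the recursion for correlations between iterates go back to [3, 5, 11], with nonseparable maps treated in [4].
- AMP [10] was related to PDHG in [22]. In the cases covered by these works, Theorem 3.5(d) is essentially known.
- Our projection argument adapts the orthogonalization idea of [19], and iterates with orthogonal increments appear in [18].

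The new statements are the lower bound and its exact attainment. In the study of deep networks, iterated Hermite generating functions have been read as branching processes [16], and a kink is known to produce $n^{-2}$ asymptotics [14].

Section 2 fixes the notation and recalls the tools. Section 3 states and proves the main theorem. Section 4 draws consequences for trained schemes, and Section 5 treats inverse problems.

## 2 Background

### 2.1 Fundamental notions

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\mathbb R^m$, where $d\to\infty$ and $m/d\to\delta\in(0,\infty)$. The entries of $L$ are independent $N(0,1/d)$ variables. The functions $F,G$ are deterministic and depend on $d$. On both spaces we write

$$\langle a,b\rangle=a^\top b/d,\qquad |a|=\|a\|/\sqrt d .$$

Unit vectors and distances refer to $|\cdot|$. The orthogonal projection onto a subspace $S$ is $P_S$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $e^{-cd}$ for some $c>0$ and all large $d$. We write $a\approx b$ if $|a-b|\le\varepsilon$ w.o.p. for every $\varepsilon>0$. Similarly, $a\lessapprox b$ means that $a\le b+\varepsilon$ w.o.p. for every $\varepsilon>0$. For example, $\|L\|\approx1+\sqrt\delta$.

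The letters $g$ and $h$ denote independent standard Gaussian vectors in $\mathcal X$ and $\mathcal Y$. Put $g_r=rg+\sqrt{1-r^2}\,g'$, with $g'$ an independent copy of $g$. If $f:\mathcal X\to\mathcal X$ is Lipschitz and $f^{(k)}$ is its Hermite component of degree $k$, then

$$
\begin{gathered}
\mathbb E\langle f(g),f(g_r)\rangle=\sum_{k\ge0}r^k\,\mathbb E|f^{(k)}|^2,\\
\sum_k k\,\mathbb E|f^{(k)}|^2=\tfrac1d\mathbb E\|Df\|_{\rm HS}^2,\qquad
\mathbb E\langle g,f(g)\rangle=\tfrac1d\mathbb E\operatorname{tr}Df .
\end{gathered}\tag{2.1}
$$

### 2.2 Convex optimization

Subdifferentials, conjugates and the proximal operator $\operatorname{Prox}^\tau_F=(\mathrm{Id}+\tau\partial F)^{-1}$ refer to the usual Euclidean structure. Almost everywhere, the Jacobian of a proximal operator is symmetric with eigenvalues in $[0,1]$.

A *saddle point* $(\bar x,\bar y)$ of (1.1) is a zero of the maximally monotone operator

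$$\mathcal T(x,y)=\bigl(\partial F(x)+L^*y,\ \partial G^*(y)-Lx\bigr).$$

We use the following facts about a maximally monotone operator $\mathcal T$ [2, Chapter 23]. Its zeros form a convex set. The resolvent path $z_\gamma=(\mathrm{Id}+\gamma\mathcal T)^{-1}z$ is continuous in $\gamma>0$. The norm of $(z-z_\gamma)/\gamma\in\mathcal Tz_\gamma$ is nonincreasing in $\gamma$, and is at most the norm of any element of $\mathcal Tz$.

### 2.3 Two Gaussian inequalities

Suppose that a real function on a space of dimension at most $Cd$ satisfies

$$|\psi(a)-\psi(b)|\le C(1+|a|+|b|)\,|a-b|.\tag{2.2}$$

Gaussian concentration, applied on a large ball, gives $\psi\approx\mathbb E\psi$ at a standard Gaussian argument. The constants depend only on $C$ and $\varepsilon$.

For a deterministic compact set $\mathcal S\subset\mathcal X\times\mathcal Y$ and $c\in\mathbb R$,

$$\mathbb P\Bigl(\min_{(x,z)\in\mathcal S}|Lx-z|<c\Bigr)\le2\,\mathbb P\Bigl(\min_{(x,z)\in\mathcal S}\bigl[\,\bigl||x|h-z\bigr|+\langle g,x\rangle\bigr]\le c\Bigr).\tag{2.3}$$

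This is Gordon's min-max inequality [12, 24] on the index set $\mathcal S\times\{y:|y|=1\}$.

## 3 An optimal solver for a given number of iterations

We first specify the methods that compete.

**Definition 3.1.** A *solver of depth $n$* knows $F$ and $G$. It may use arbitrary measurable operations and randomness independent of $L$. In each of $n$ iterations, it first evaluates $L$ on some vectors and then evaluates $L^*$ on some vectors. Each of these *queries* may depend on all earlier answers. The solver has no other access to $L$, and the number of queries has a deterministic bound that is $o(d)$. Finally, it returns a pair $(x,y)$.

### 3.1 Fixed-point analysis

Given positive numbers $\alpha,\beta,\sigma,\tau$, define

$$
\begin{aligned}
X(g)&=\operatorname{Prox}^\tau_F(-\tau\beta g),& A(g)&=-\beta g-X(g)/\tau\in\partial F(X(g)),\\
Y(h)&=\operatorname{Prox}^\sigma_{G^*}(\sigma\alpha h),& Z(h)&=\alpha h-Y(h)/\sigma\in\partial G^*(Y(h)).
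\end{aligned}
$$

The vectors $X,A,Y,Z$ will serve as models for $\bar x,-L^*\bar y,\bar y,L\bar x$. For $s,t>0$, let

$$\Delta(s,t)=\operatorname{dist}^2\bigl((sX,tA),\operatorname{graph}\partial F\bigr)+\operatorname{dist}^2\bigl((sZ,tY),\operatorname{graph}\partial G\bigr).$$

**Assumption 3.2.** There are constants $\alpha,\beta,\sigma,\tau>0$ such that, as $d\to\infty$:

(i) $\mathbb E|X|^2\to\alpha^2$, $\ \mathbb E|Y|^2\to\beta^2$, $\ \mathbb E\langle g,X\rangle\to-\beta/\sigma$ and $\ \mathbb E\langle h,Y\rangle\to\alpha/\tau$.

(ii) The limits $p_k=\lim\mathbb E|X^{(k)}|^2/\alpha^2$ and $q_k=\lim\mathbb E|Y^{(k)}|^2/\beta^2$ exist, and $p_0+q_0>0$.

(iii) $\liminf\mathbb E\Delta(s,1)>0$ and $\liminf\mathbb E\Delta(1,s)>0$ for every positive $s\ne1$.

Condition (i) is the usual system of state evolution equations for (1.1), as in [3, 11]. The limits in (ii) always exist along subsequences. Condition (iii) says that rescaling the model solution, or its multiplier, destroys optimality. We verify the assumption for basis pursuit, for the lasso and, along subsequences, for overdetermined least squares with total variation regularization.

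Define

$$\Phi(r)=\sum_kp_kr^k,\qquad\Psi(r)=\sum_kq_kr^k,\qquad\Theta=\Phi\circ\Psi,\qquad\rho=\Phi'(1)\Psi'(1),$$

and

$$\eta_0=0,\qquad \xi_n=\Phi(\eta_n),\qquad\eta_{n+1}=\Psi(\xi_n),\qquad e_n=1-\xi_n.\tag{3.1}$$

**Lemma 3.3.** *The sequences $p$ and $q$ are probability distributions, with $p_1q_1>0$ and $\rho\le1$. Moreover,*

$$0<p_1q_1e_n\le e_{n+1}\le\rho e_n,\qquad e_n\le\frac1{1+\Theta(0)n},\qquad \frac{e_{n+1}}{e_n}\to\rho .$$

*In particular, $\xi_n\to1$ and $\eta_n\to1$.*

*Proof.* We have $DX=-\tau\beta J$ with $0\preceq J\preceq\mathrm{Id}$. By (2.1),

$$\sum_kk\,\mathbb E|X^{(k)}|^2=\frac{\tau^2\beta^2}{d}\mathbb E\operatorname{tr}J^2\le\frac{\tau^2\beta^2}{d}\mathbb E\operatorname{tr}J=-\tau\beta\,\mathbb E\langle g,X\rangle\to\frac{\tau\beta^2}{\sigma}.$$

No mass escapes to infinite degree. Hence $\sum p_k=1$, and $\mathbb E\langle X(g),X(g_r)\rangle\to\alpha^2\Phi(r)$ uniformly on $[-1,1]$. Also $\Phi'(1)\le\tau\beta^2/(\sigma\alpha^2)$. The same argument for $Y$ gives $\Psi'(1)\le\sigma\alpha^2/(\tau\beta^2)$, so $\rho\le1$. The last two limits in (i) are nonzero, which gives $p_1,q_1>0$.

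The function $\Theta$ generates an integer-valued random variable $\nu$ with mean $\rho$, and $\Theta(0)>0$ by (ii). For $0\le r<1$,

$$\frac{1-\Theta(r)}{1-r}=\sum_{k\ge0}\mathbb P(\nu>k)\,r^k .$$

This sum lies between $p_1q_1$ and $\rho$, and tends to $\rho$ as $r\to1$. It is also at most $1-\Theta(0)+r\Theta(0)$. Thus $e_{n+1}\le e_n-\Theta(0)e_n^2$. Since $p_1\le e_0\le1$, all the assertions follow. ∎

Start a branching process with one individual, and use the offspring law $p$ in even generations and $q$ in odd ones. By (3.1), $e_n$ is the probability that generation $2n+1$ is nonempty.

### 3.2 Error analysis

**Algorithm 3.4.** Set $y_0=0$ and $x_0=\mathbb EX(g)$. For $t=0,1,\dots$, compute

$$
\begin{aligned}
y_{t+1}&=\mathbb E_h\operatorname{Prox}^\sigma_{G^*}\bigl(y_t+\sigma Lx_t+\sigma\alpha\sqrt{1-\xi_t}\;h\bigr),\\
x_{t+1}&=\mathbb E_g\operatorname{Prox}^\tau_F\bigl(x_t-\tau L^*y_{t+1}+\tau\beta\sqrt{1-\eta_{t+1}}\;g\bigr).
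\end{aligned}
$$

The expectations are over $h$ and $g$ only, so they require no further products with $L$. Without the smoothing, we obtain PDHG with extrapolation parameter zero:

$$y'_{t+1}=\operatorname{Prox}^\sigma_{G^*}(y'_t+\sigma Lx'_t),\qquad x'_{t+1}=\operatorname{Prox}^\tau_F(x'_t-\tau L^*y'_{t+1}).\tag{3.2}$$

**Theorem 3.5.** *Let Assumption 3.2 hold, and fix $n\ge1$. Then (1.1) has a saddle point w.o.p., and the following statements hold uniformly over all saddle points $(\bar x,\bar y)$.*

*(a) $|\bar x|\approx\alpha$ and $|\bar y|\approx\beta$.*

*(b) The outputs of every sequence of solvers of depth $n$ satisfy*

$$|x-\bar x|^2\gtrapprox\alpha^2e_n,\qquad|y-\bar y|^2\gtrapprox\beta^2(1-\eta_n).$$

*(c) Algorithm 3.4 attains both bounds:*

$$|x_n-\bar x|^2\approx\alpha^2e_n,\qquad|y_n-\bar y|^2\approx\beta^2(1-\eta_n).$$

*(d) If (3.2) starts from $y'_0=0$ and $x'_0=X(g)$, with $g$ independent of $L$, then $|x'_n-\bar x|^2\approx2\alpha^2e_n$.*

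#### 3.2.1 Proof of Theorem 3.5

We run the given solver and then run Algorithm 3.4 for many iterations on the same matrix. Lemmas 3.6 and 3.7 describe the answers to all these queries. Propositions 3.8 and 3.9 compute the iterates of Algorithm 3.4 and bound how well the solver can predict them. Lemma 3.10 and Proposition 3.11 show that the iterates approach the saddle points.

Consider any adaptive sequence of $K=o(d)$ queries. By adding queries, we may assume that the order in which $L$ and $L^*$ are used is deterministic. Orthonormalize the queries in each space, replacing a linearly dependent query by a new unit direction. This loses no information.

Denote the resulting queries by $u_i\in\mathcal X$ and $v_j\in\mathcal Y$, indexed by the time at which they are made. Their spans are $U$ and $V$. The spans of the queries before time $i$ are $U_{<i}$ and $V_{<i}$. The *history* consists of the solver's randomness and all answers and auxiliary variables generated so far.

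**Lemma 3.6.** *On an enlarged probability space there are standard Gaussian vectors $h_i\in\mathcal Y$ and $g_j\in\mathcal X$, each independent of the preceding history, with the following property. Define $\Lambda:U\to\mathcal Y$ by $\Lambda u_i=h_i$, and $\Gamma:V\to\mathcal X$ by $\Gamma v_j=g_j$. Then*

$$Lx=\Lambda x+\Gamma^*x-Wx\quad(x\in U),\qquad L^*y=\Gamma y+\Lambda^*y-W^*y\quad(y\in V),$$

*where $W:U\to V$ satisfies $\|W\|\approx0$. The norms of $\Lambda$ and $\Gamma$ are bounded w.o.p.*

*Proof.* Given the history before time $i$, the block of $L$ from $U_{<i}^\perp$ to $V_{<i}^\perp$ has independent $N(0,1/d)$ entries. This follows by induction, since each answer reveals one row or column of the block in a basis determined by the history.

With fresh standard Gaussian vectors $\tilde h_i$ and $\tilde g_j$, put

$$h_i=P_{V_{<i}^\perp}Lu_i+P_{V_{<i}}\tilde h_i,\qquad g_j=P_{U_{<j}^\perp}L^*v_j+P_{U_{<j}}\tilde g_j .$$

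These vectors have the required law. For $j<i$ we have $u_i\perp U_{<j}$, so $\langle Lu_i,v_j\rangle=\langle u_i,g_j\rangle$. Therefore

$$Lu_i=h_i+\sum_{j<i}\bigl(\langle g_j,u_i\rangle-\langle h_i,v_j\rangle\bigr)v_j,$$

and symmetrically for $L^*v_j$. The identities follow on setting $W_{ji}=\langle h_i,v_j\rangle$ for $j<i$ and $W_{ji}=\langle g_j,u_i\rangle$ for $j>i$.

Exposing the entries of $W$ in time order shows that they are independent $N(0,1/d)$ variables. The norm bounds are now the standard bounds for Gaussian matrices, since $K=o(d)$. ∎

Call $f:\mathcal X\to\mathcal X$ *regular* if $|f(0)|$ and its Lipschitz constant are bounded in $d$. For $v\in V$, define

$$f[v]=\mathbb E_{g'}f\Bigl(\Gamma v+\sqrt{(1-|v|^2)_+}\;g'\Bigr).$$

For maps on $\mathcal Y$ and $u\in U$, define $f[u]$ in the same way with $\Lambda$. The maps $X$ and $Y$ are regular. With overwhelming probability, $f[\cdot]$ is $\tfrac12$-Hölder on bounded sets, with a bounded constant. Functions of a correlation are extended outside $[-1,1]$ by their endpoint values.

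**Lemma 3.7.** *Let $f,f'$ be regular. Let $v,v'\in V$ be arbitrary random vectors with $|v|,|v'|\lessapprox1$.*

*(a) $\langle f[v],f'[v']\rangle\approx C(\langle v,v'\rangle)$, where $C(r)=\mathbb E\langle f(g),f'(g_r)\rangle$.*

*(b) $\Gamma^*f[v]\approx\mathbb E\langle g,f(g)\rangle\,v$.*

*(c) Let $S\subset\mathcal X$ be a subspace of dimension $o(d)$ determined by the history at a given time. Let $V'$ be the span of the queries to $L^*$ answered by that time. Then $P_Sf[v]\approx P_Sf[P_{V'}v]$.*

*(d) If $|v|\approx1$ and $\psi$ satisfies (2.2), then $\psi(\Gamma v)\approx\mathbb E\psi(g)$.*

*The corresponding statements hold on $\mathcal Y$.*

*Proof.* First let $v=\sum c_jv_j$ and $v'=\sum c'_jv_j$ have deterministic coefficient vectors in the Euclidean unit ball. Then $\Gamma v=\sum c_jg_j$.

In (a), write the two smoothings with independent Gaussian vectors. The arguments of $f$ and $f'$ are then standard Gaussian with correlation $c^\top c'$. Thus (a) holds in expectation, and it holds up to $\approx$ by concentration. The same applies to (d) for unit coefficient vectors.

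In (c), the later vectors $g_j$ are independent of the history. The conditional mean of $f[v]$ is therefore exactly $f[P_{V'}v]$. For each unit vector $a\in S$, conditional Gaussian concentration gives $\langle a,f[v]-f[P_{V'}v]\rangle\approx0$.

For a given tolerance, these estimates fail with probability at most $e^{-cd}$, uniformly in the coefficients and in $a$. Nets of fixed mesh in the coefficient balls, their spheres and the unit sphere of $S$ have $e^{o(d)}$ points. A union bound and Hölder continuity make the estimates simultaneous for all coefficients. They consequently hold for random $v,v'$.

Finally, take $f'=\mathrm{Id}$ in (a). Then $f'[v']=\Gamma v'$ and $C(r)=r\,\mathbb E\langle g,f(g)\rangle$. The supremum over $v'$ gives (b). ∎

Two consequences will be used repeatedly. By Lemma 3.7(a),

$$\langle X[v],X[v']\rangle\approx\alpha^2\Phi(\langle v,v'\rangle),\qquad\langle Y[u],Y[u']\rangle\approx\beta^2\Psi(\langle u,u'\rangle).\tag{3.3}$$

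Next, let $x\in U$ and $y\in V$ satisfy $|x|\lessapprox\alpha$ and $|y|\lessapprox\beta$. Lemma 3.7(b) and Assumption 3.2(i) give $\Gamma^*X[y/\beta]\approx-y/\sigma$ and $\Lambda^*Y[x/\alpha]\approx x/\tau$. By Lemma 3.6,

$$
\begin{aligned}
x\approx X[y/\beta]&\ \Longrightarrow\ y+\sigma Lx\approx\sigma\Lambda x,\\
y\approx Y[x/\alpha]&\ \Longrightarrow\ x-\tau L^*y\approx-\tau\Gamma y.
\end{aligned}\tag{3.4}
$$

From now on, $T$ is fixed as $d\to\infty$, and the sequence of queries ends with the first $T+1$ iterations of Algorithm 3.4.

**Proposition 3.8.** *For $0\le k\le t\le T$,*

$$
\begin{aligned}
x_t&\approx X[y_t/\beta],& \langle x_k,x_t\rangle&\approx\alpha^2\xi_k,\\
y_{t+1}&\approx Y[x_t/\alpha],&\langle y_{k+1},y_{t+1}\rangle&\approx\beta^2\eta_{k+1}.
\end{aligned}
$$

*Proof.* Suppose that $x_t\approx X[y_t/\beta]$ and $|y_t|^2\approx\beta^2\eta_t$, as is true for $t=0$. By (3.3), $|x_t|^2\approx\alpha^2\xi_t$. The first line of (3.4) then turns the dual update into $y_{t+1}\approx Y[x_t/\alpha]$. Hence $|y_{t+1}|^2\approx\beta^2\eta_{t+1}$. The second line of (3.4) gives $x_{t+1}\approx X[y_{t+1}/\beta]$, which completes the induction.

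The inner products follow from (3.3) by induction on $k$, starting from $\langle y_0,y_t\rangle=0$. ∎

**Proposition 3.9.** *Let $(x,y)$ be the output of a solver of depth $n$, and let $T\ge n$. Then*

$$|x-x_T|^2\gtrapprox\alpha^2(\xi_T-\xi_n),\qquad|y-y_T|^2\gtrapprox\beta^2(\eta_T-\eta_n).$$

*Proof.* Put the queries of the solver before those of Algorithm 3.4. Let $U_k,V_k$ be the spans of the solver's queries in its first $k$ iterations. We show by induction on $k\le n$ that

$$|P_{V_k}y_t|^2\lessapprox\beta^2\eta_k\qquad(0\le t\le T).\tag{3.5}$$

This is clear for $k=0$. Assume it for $k$, and let $S\subset\mathcal X$ have dimension $o(d)$ and be determined before any further query to $L^*$. Proposition 3.8, Lemma 3.7(c) and (3.3) give

$$|P_Sx_t|^2\approx\bigl|P_SX[P_{V_k}y_t/\beta]\bigr|^2\lessapprox\alpha^2\Phi\bigl(|P_{V_k}y_t|^2/\beta^2\bigr)\lessapprox\alpha^2\xi_k.\tag{3.6}$$

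For $k<n$, this applies to $S=U_{k+1}$. Now let $S'\subset\mathcal Y$ have dimension $o(d)$ and be determined by the end of iteration $k+1$. The same reasoning gives, for $t\ge1$,

$$|P_{S'}y_t|^2\lessapprox\beta^2\Psi\bigl(|P_{U_{k+1}}x_{t-1}|^2/\alpha^2\bigr)\lessapprox\beta^2\eta_{k+1}.\tag{3.7}$$

Taking $S'=V_{k+1}$ proves (3.5) for $k+1$, since $y_0=0$.

Finally, apply (3.6) with $k=n$ and $S=\operatorname{span}\{x\}$. We obtain

$$|x-x_T|^2\ge|x_T|^2-|P_Sx_T|^2\gtrapprox\alpha^2(\xi_T-\xi_n).$$

The dual bound follows from (3.7) with $k=n-1$ and $S'=\operatorname{span}\{y\}$. ∎

It remains to compare $x_T$ with the true solution, without using strong convexity. The idea is that nearly optimal points form a convex set lying close to a sphere, and such a set has small diameter. Let

$$\mathcal K_\varepsilon=\bigl\{(x,z):\ |Lx-z|\le\varepsilon,\ \ F(x)+G(z)\le\mathbb E[F(X)+G(Z)]+\varepsilon d\bigr\}.$$

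The functions $F(X(g))/d$ and $G(Z(h))/d$ satisfy (2.2). This follows from the subgradient inequality, because $A\in\partial F(X)$ and $Y\in\partial G(Z)$.

**Lemma 3.10.** *For each positive $s\ne1$ there is $\varepsilon>0$ such that, w.o.p., no point of $\mathcal K_\varepsilon$ has $|x|=s\alpha$.*

*Proof.* Let $\mathcal S$ consist of the pairs with $|x|=s\alpha$ and $|z|\le C$ that satisfy the inequality on function values in the definition of $\mathcal K_\varepsilon$. This set is deterministic and compact. For a sufficiently large constant $C$ and $\varepsilon\le1$, it contains all the points in question w.o.p. By (2.3), it suffices to show that w.o.p. no $(x,z)\in\mathcal S$ satisfies

$$|\zeta|+\langle g,x\rangle\le2\varepsilon,\qquad\text{where }\zeta=|x|h-z.$$

We work on the following event, which holds w.o.p. The norms $|g|,|h|$ are bounded. The quantities $|X|^2$, $|Y|^2$, $\langle g,X\rangle$ and $\langle h,Y\rangle$ are within $\varepsilon$ of the limits in Assumption 3.2(i). The value $(F(X)+G(Z))/d$ is within $\varepsilon$ of its mean. Finally, $\Delta(s,1)\ge c_s>0$. The constant $c_s$ and the constants in $O(\cdot)$ below do not depend on $\varepsilon$.

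Suppose that such a pair exists. Consider the nonnegative numbers

$$B_F=\frac{F(x)-F(X)}d-\langle A,x-X\rangle,\qquad B_G=\frac{G(z)-G(Z)}d-\langle Y,z-Z\rangle .$$

Assumption 3.2(i) gives $\langle A,X\rangle+\langle Y,Z\rangle=O(\varepsilon)$. Hence $B_F+B_G+\langle A,x\rangle+\langle Y,z\rangle\le O(\varepsilon)$. Substituting $A=-\beta g-X/\tau$ and $z=|x|h-\zeta$ yields

$$B_F+B_G+\frac{|X||x|-\langle X,x\rangle}{\tau}+\bigl(|Y||\zeta|-\langle Y,\zeta\rangle\bigr)+\beta\bigl(2\varepsilon-\langle g,x\rangle-|\zeta|\bigr)\le O(\varepsilon).$$

All five terms are nonnegative, so each is $O(\varepsilon)$. The third gives $x=sX+O(\sqrt\varepsilon)$. The fifth then gives $|\zeta|=s\beta/\sigma+O(\sqrt\varepsilon)$, and the fourth gives $\zeta=sY/\sigma+O(\sqrt\varepsilon)$. Thus $z=sZ+O(\sqrt\varepsilon)$.

Regard $B_F$ as a function of $x$. The point $x^\circ=\operatorname{Prox}^1_F(x+A)$ minimizes $B_F(\cdot)+\frac12|\cdot-x|^2$, so $|x^\circ-x|^2\le2B_F(x)$. Since $A+x-x^\circ\in\partial F(x^\circ)$, the pair $(x,A)$ is within $O(\sqrt\varepsilon)$ of $\operatorname{graph}\partial F$. Likewise, $(z,Y)$ is within $O(\sqrt\varepsilon)$ of $\operatorname{graph}\partial G$. Therefore $\Delta(s,1)=O(\varepsilon)$, a contradiction for small $\varepsilon$. ∎

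The substitution

$$(F,G,L,\alpha,\beta,\tau,\sigma,g,h)\mapsto(G^*,F^*,-L^*,\beta,\alpha,\sigma,\tau,-h,-g)$$

exchanges $X$ with $Y$ and $A$ with $Z$, and preserves Assumption 3.2. Lemma 3.10 therefore also holds for the dual problem.

**Proposition 3.11.** *Let $0<\kappa<1$. If $T$ is large enough, then w.o.p. a saddle point exists and every saddle point is within $2\kappa$ of $(x_T,y_T)$.*

*Proof.* Write $o_T$ for a vector whose norm is $\lessapprox$ a deterministic number that tends to zero as $T\to\infty$. Put $u=x_T/|x_T|$ and $v=y_T/|y_T|$, and define

$$\hat x=X(\Gamma v),\qquad\hat a=A(\Gamma v),\qquad\hat y=Y(\Lambda u),\qquad\hat z=Z(\Lambda u).$$

By Proposition 3.8 and Lemma 3.3, the vectors $x_T-\alpha u$, $y_T-\beta v$, $x_T-x_{T-1}$ and $y_{T+1}-y_T$ are all $o_T$. Hence $\hat x=x_T+o_T$ and $\hat y=y_T+o_T$. By (3.4),

$$
\begin{aligned}
L\hat x&=\alpha\Lambda u-\hat y/\sigma+o_T=\hat z+o_T,\\
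L^*\hat y&=\beta\Gamma v+\hat x/\tau+o_T=-\hat a+o_T.
\end{aligned}
$$

Call a pair *$\varepsilon'$-stationary* if its image under $\mathcal T$ contains an element of norm at most $\varepsilon'$. For any $\varepsilon'>0$ and large $T$, the pair $(\hat x,\hat y)$ is $\varepsilon'$-stationary w.o.p. Lemma 3.7(d) shows in addition that $|\hat x|\approx\alpha$ and that $(\hat x,\hat z)\in\mathcal K_{\varepsilon'}$ w.o.p.

Fix a small $\vartheta>0$, and choose $\varepsilon$ by Lemma 3.10 for $s=1\pm\vartheta$. If $\varepsilon'\le\varepsilon$, the convex set $\mathcal K_\varepsilon$ contains $(\hat x,\hat z)$. All its points must then satisfy $1-\vartheta<|x|/\alpha<1+\vartheta$. Applying this also to midpoints, the parallelogram identity gives

$$|x-\hat x|^2\le16\alpha^2\vartheta\qquad\text{for all }(x,z)\in\mathcal K_\varepsilon .$$

Let $(x,y)$ be $\varepsilon'$-stationary and within distance one of $(\hat x,\hat y)$. Let $a\in\partial F(x)$ and $z\in\partial G^*(y)$ be the corresponding subgradients. Then

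$$
\begin{aligned}
\frac{F(x)+G(z)-F(\hat x)-G(\hat z)}d&\le\langle a+L^*y,x-\hat x\rangle+\bigl\langle y,(z-Lx)-(\hat z-L\hat x)\bigr\rangle\\
&=O(\varepsilon').
\end{aligned}
$$

For small $\varepsilon'$, this puts $(x,z)$ in $\mathcal K_\varepsilon$. The same argument applies to the dual problem. Choose $\vartheta$, then $\varepsilon$, then $\varepsilon'$, and then $T$. We conclude that w.o.p. every $\varepsilon'$-stationary pair within distance one of $(\hat x,\hat y)$ is within distance $\kappa$ of it.

The resolvent path starting at $(\hat x,\hat y)$ is continuous and consists of $\varepsilon'$-stationary pairs. It therefore stays within distance $\kappa$. Its residual tends to zero as $\gamma\to\infty$, so any cluster point is a saddle point. The set of saddle points is convex and has no element at a distance in $(\kappa,1]$. Hence it lies entirely within distance $\kappa$ of $(\hat x,\hat y)$, and the claim follows. ∎

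*Proof of Theorem 3.5.* Proposition 3.8 gives $|x_T|^2\approx\alpha^2\xi_T$ and $|x_n-x_T|^2\approx\alpha^2(\xi_T-\xi_n)$, with analogous relations for the dual iterates. Combine these with Propositions 3.9 and 3.11. For a given tolerance, take $\kappa$ small and $T$ large. This proves existence and parts (a)–(c).

For (d), put the queries of $n+1$ iterations of (3.2) before those of Algorithm 3.4. The vector $x'_0$ belongs to the initial history, and $|x'_0|\approx\alpha$. Apply Lemma 3.7(c) with $S=\operatorname{span}\{x'_0\}$ and $V'=\{0\}$, first to the identity and then to $X$. This gives

$$\Gamma^*x'_0\approx0,\qquad\langle x'_0,x_{T-n}\rangle\approx\langle x'_0,\mathbb EX\rangle\approx\alpha^2\xi_0 .$$

In particular, $Lx'_0\approx\Lambda x'_0$. Induction with (3.3) and (3.4) shows that

$$|x'_t|\approx\alpha,\qquad y'_{t+1}\approx Y[x'_t/\alpha],\qquad x'_{t+1}\approx X[y'_{t+1}/\beta].\tag{3.8}$$

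By (3.3), advancing both iterations by one step applies $\Theta$ to their normalized primal inner product. Thus $\langle x'_n,x_T\rangle\approx\alpha^2\xi_n$, and

$$|x'_n-x_T|^2\approx\alpha^2(1+\xi_T-2\xi_n).$$

Proposition 3.11 completes the proof. ∎

## 4 Learning an optimization solver

In [1], the weights are trained on the same operator that is used afterwards. The lower bound allows this, provided that the weights hold a sublinear number of bits.

**Corollary 4.1.** *Let Assumption 3.2 hold. Fix a list of $e^{o(d)}$ solvers of depth $n$ with a common $o(d)$ bound on the number of queries. Theorem 3.5(b) remains true for a solver selected from this list with full knowledge of $L$.*

*Proof.* Fix a tolerance. For each $d$, take the member of the list that is most likely to violate the bound. Theorem 3.5(b) bounds this probability by $e^{-cd}$. A union bound over the list completes the proof. ∎

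The corollary covers the schemes of [1, Section 4.2], with any amount of memory and with tied or untied weights, as long as the weights occupy $o(d)$ bits. The iteration (3.2) belongs to that family, with two variables in each space and tied weights. If its random start is allowed, the best squared error in the family therefore lies asymptotically between $\alpha^2e_n$ and $2\alpha^2e_n$.

**Remark 4.2.** Assumption 3.2(i) and (2.1) give $1/(\sigma\tau)\le\min(1,\delta)$. Hence

$$\sigma\tau\|L\|^2\gtrapprox\frac{(1+\sqrt\delta)^2}{\min(1,\delta)}\ge4 .$$

The nearly optimal scheme (3.2) thus always violates the constraint $\sigma\tau\|L\|^2<1$ under which PDHG is trained in [1]. This is consistent with the observation there that removing the constraint improves accuracy. We do not prove that every constrained scheme is slower.

**Example 4.3 (Basis pursuit).** Consider $\min\{\|x\|_1:Lx=b\}$ with $\delta<1$ and deterministic $b$ such that $|b|\to1$. Let $\chi$ be a standard normal variable. Define $t>0$ by $\mathbb P(|\chi|>t)=\delta$, and put $M=\mathbb E(|\chi|-t)_+^2$. Gaussian integration by parts gives $M<\mathbb E[|\chi|(|\chi|-t)_+]=\delta$.

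Here $Y(h)=\sigma(\alpha h-b)$, and $X$ is a soft threshold. Assumption 3.2(i) holds with

$$\beta=\frac1t,\qquad\tau\beta=\frac1{\sqrt{\delta(\delta-M)}},\qquad\sigma\tau=\frac1\delta,\qquad\alpha=\tau\beta\sqrt M .$$

We have $\Psi(r)=1-(1-r)M/\delta$, so (ii) holds. For (iii), note that $\Delta(s,1)\ge(s-1)^2|b|^2$. Also, each coordinate with $|X_i|\ge1$ contributes at least $\min(1,|s-1|)^2/d$ to $\Delta(1,s)$.

Let $\chi_r$ be standard normal with correlation $r$ to $\chi$. Then $M\Phi'(r)=\mathbb P(|\chi|>t,|\chi_r|>t)$, so $\rho=1$. Differentiating once more gives

$$M\Phi''(r)=\frac{e^{-t^2/(1+r)}-e^{-t^2/(1-r)}}{\pi\sqrt{1-r^2}} .$$

Integrating twice near $r=1$, we obtain

$$e_{n+1}=e_n-(c+o(1))\,e_n^{3/2},\qquad c=\frac{2\sqrt{2M}\,e^{-t^2/2}}{3\pi\delta^{3/2}} .$$

Thus $e_{n+1}^{-1/2}-e_n^{-1/2}\to c/2$. The optimal relative squared error satisfies

$$e_n\sim\frac{9\pi^2\delta^3e^{t^2}}{2M}\cdot\frac1{n^2}.$$

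## 5 Application to inverse problems

We now let the data depend on the operator:

$$b=Lx_{\rm true}+w,\qquad H_b(x)=\tfrac12\|Lx-b\|^2+R(x).\tag{5.1}$$

The regularizer $R$ is proper, convex and lower semicontinuous. The vectors $x_{\rm true}$ and $w$ are deterministic, $|x_{\rm true}|$ is bounded, and $|w|\to\omega>0$. Translation by $x_{\rm true}$ turns (5.1) into (1.1) with

$$F=R(x_{\rm true}+\cdot),\qquad G=\tfrac12\|\cdot-w\|^2.\tag{5.2}$$

In this case $Y(h)=\frac\sigma{1+\sigma}(\alpha h-w)$ and $Z=Y+w$. Hence $\Psi$ is affine and $q_0>0$. Condition (iii) holds because the graph of $\partial G$ is $\{(z,z-w)\}$ and both $\mathbb E|Y|^2$ and $\mathbb E|Z|^2$ stay away from zero.

Write $s=\tau\beta$, so that $X=\operatorname{Prox}^\tau_F(-sg)$. Condition (i) reduces to

$$\delta^2s^2=\delta\alpha^2+\omega^2,\qquad\frac1\tau=\delta-j,\tag{5.3}$$

where $\alpha^2=\lim\mathbb E|X|^2$ and $j=-\lim\mathbb E\langle g,X\rangle/s>0$. The remaining parameter is $\sigma=1/(\tau j)$.

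**Proposition 5.1.** *Let $\delta>1$. Suppose that $R$ is finite and that its subgradients are bounded in the maximum norm, uniformly in $d$. Then every sequence of dimensions has a subsequence along which (5.2) satisfies Assumption 3.2.*

This includes isotropic and anisotropic total variation on a grid, with no structural assumption on the image.

*Proof.* For each $d$, let $\alpha_d^2=\mathbb E|X|^2$ and $j_d=-\mathbb E\langle g,X\rangle/s\in[0,1]$, regarded as continuous functions of $(s,\tau)$. Each coordinate satisfies $X_i=-sg_i+O(\tau)$, so $\alpha_d\le s+O(\tau)$. Since $\delta>1$, the map

$$(s,\tau)\mapsto\Bigl(\sqrt{\alpha_d^2/\delta+\omega^2/\delta^2},\ \frac1{\delta-j_d}\Bigr)$$

preserves $[\omega/\delta,C]\times[1/\delta,1/(\delta-1)]$ for a large constant $C$. By Brouwer's theorem, it has a fixed point there.

On this rectangle, the variance of each $X_i$ is at least some $c>0$. Thus $\alpha_d^2\ge c$, and (2.1) gives $s^2j_d\ge c$. Pass to a subsequence on which the parameters and all Hermite weights converge. ∎

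**Theorem 5.2.** *Suppose that (5.2) satisfies Assumption 3.2, and let $\bar x$ minimize $H_b$. Then $0<\rho\le j/\delta<1$, and the following statements hold.*

*(a) The output of every solver of depth $n\ge1$ that is given $b$ satisfies*

$$|x-\bar x|^2\gtrapprox\alpha^2e_n,\qquad\frac{H_b(x)-H_b(\bar x)}d\gtrapprox\tfrac12\beta^2q_1e_n .$$

*(b) Suppose that a uniformly Lipschitz map $D$ is available with*

$$\limsup_{d\to\infty}\mathbb E|D(x_{\rm true}+sg)-x_{\rm true}|^2<\alpha^2.\tag{5.4}$$

*Then there are constants $C,n_1$ and an iteration for which both errors in (a) are $\lessapprox Ce_n$ for every fixed $n\ge n_1$. It uses one product with $L$ and one with $L^*$ per step, together with $b$, $D$, proximal operators of $R$ and one Gaussian vector. Its scalar coefficients are Gaussian averages determined by $R$, $D$, $x_{\rm true}$, $\omega$ and $\delta$, and do not depend on $L$.*

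The limiting risk of $\operatorname{Prox}^\tau_R$ in (5.4) is $\alpha^2$. The hypothesis thus asks for any strictly better denoiser.

*Proof.* We have $q_1=\alpha^2/(\delta s^2)$, and $\Phi'(1)\le s^2j/\alpha^2$ by the proof of Lemma 3.3. Together with (5.3), this gives the bounds on $\rho$.

(a) A solver for (5.2) can compute $b$ by making $x_{\rm true}$ its first query. The distance bound therefore follows from Theorem 3.5(b). Further,

$$H_b(x)-H_b(\bar x)\ge\tfrac12\|Lx-b-\bar y\|^2,\qquad\bar y=L\bar x-b.$$

The vector $Lx-b$ is available at depth $n+1$. The dual bound in Theorem 3.5(b) and the identity $1-\eta_{n+1}=q_1e_n$ give the second claim.

(b) We use the AMP iteration [10]

$$x'_0=0,\quad r_0=-b,\qquad x'_{t+1}=D_t(x'_t-L^*r_t/\delta),\quad r_{t+1}=Lx'_{t+1}-b+c_tr_t,$$

with regular maps $D_t$ chosen below. Put $\tilde x_t=x'_t-x_{\rm true}$. Since $Lx'_t-b=L\tilde x_t-w$, we may regard $\tilde x_t$ and $r_t$ as the queries. We claim that, for suitable deterministic $c_t$ and $\alpha_t$,

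$$|\tilde x_t|\approx\alpha_t,\qquad r_t\approx\Lambda\tilde x_t-w.\tag{5.5}$$

This holds at $t=0$, because $\Gamma^*x_{\rm true}\approx0$ by Lemma 3.7(b).

Assume (5.5), and define $s_t>0$ by $\delta^2s_t^2=\delta\alpha_t^2+\omega^2$. Lemma 3.7, applied to the identity and to constant maps, gives $\Lambda^*r_t\approx\delta\tilde x_t$ and $|r_t|\approx\delta s_t$. By Lemma 3.6,

$$x'_t-L^*r_t/\delta\approx x_{\rm true}-s_t\Gamma v,\qquad v=\frac{r_t}{\delta s_t}.$$

Let $f(g)=D_t(x_{\rm true}-s_tg)-x_{\rm true}$, so that $\tilde x_{t+1}\approx f[v]$. Lemmas 3.6 and 3.7 give (5.5) at $t+1$ with

$$\alpha_{t+1}^2=\mathbb E|f(g)|^2,\qquad c_t=-\frac{\mathbb E\langle g,f(g)\rangle}{\delta s_t}.$$

First we bring $\alpha_t$ to $\alpha$. While $s_t>s$, take $D_t=\operatorname{Prox}^{\tau s_t/s}_R$. For fixed $g$, the vector $f(g)+x_{\rm true}$ is then the resolvent of $(\tau/s)\partial R+g$ at $x_{\rm true}$, with parameter $s_t$. By Section 2.2, $\alpha_{t+1}^2/s_t^2\le\alpha^2/s^2+o(1)$. Consequently,

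$$s_{t+1}^2-s^2\le q_1(s_t^2-s^2)+o(1),\qquad q_1<1 .$$

After a bounded number of steps, either $\alpha_t\le\alpha$, or $s_t$ is so close to $s$ that one step with $D$ achieves this by (5.4).

At that time, before computing $r_t$, add $\sqrt{\alpha^2-\alpha_t^2}\,g''$ to $x'_t$, where $g''$ is an independent standard Gaussian vector. Lemma 3.7(c) gives $\Gamma^*g''\approx0$. Hence (5.5) now holds with $\alpha_t=\alpha$.

From then on, take $D_t=\operatorname{Prox}^\tau_R$ and put $y'_{t+1}=r_t/(\delta\tau)$. Since $1/(\delta\tau)=\sigma/(1+\sigma)$, the vectors $\tilde x_t$ and $y'_t$ satisfy (3.8). Their normalized primal inner product with the iterates of Algorithm 3.4 again evolves by $\Theta$. Because $\Theta(1)=1$ and $|\Theta'|\le\rho<1$ on $[-1,1]$, it exceeds $\xi_0$ after a bounded number of steps.

As in the proof of Theorem 3.5(d), it follows that $|x'_n-\bar x|^2\lessapprox2\alpha^2e_{n-n_0}$ for some constant $n_0$ and all $n\ge n_0$. Likewise, $|y'_{n+1}-\bar y|^2\lessapprox2\beta^2q_1e_{n-n_0}$. By Lemma 3.3, both bounds are $O(e_n)$.

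Finally,

$$\frac{x'_{n-1}-x'_n}\tau+L^*\bigl(L(x'_n-\bar x)+\bar y-y'_n\bigr)\in\partial H_b(x'_n).$$

This vector has norm $\lessapprox O(\sqrt{e_n})$. Pairing it with $x'_n-\bar x$ proves the bound on the objective. ∎

**Example 5.3 (The lasso).** Let $R=\lambda\|\cdot\|_1$ with $\lambda>0$, and let $\delta>0$ be arbitrary. Suppose that the empirical distribution of the entries of $x_{\rm true}$ converges, together with its second moment, to a law that is not a point mass. After rescaling, (5.3) is the calibration system solved in [3]. Separability gives the limits in Assumption 3.2(ii).

Condition (5.4) also holds. The scalar posterior mean is real analytic, so it differs from soft thresholding and has smaller risk. It can be approximated in mean square by Lipschitz functions. The coefficients in Theorem 5.2(b) can then be chosen to depend on $x_{\rm true}$ only through its limiting law.

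The derivative of soft thresholding takes only the values zero and one. Hence $\Phi'(1)=s^2j/\alpha^2$ and

$$\rho=j/\delta .$$

For Gaussian noise, $j$ is the limiting fraction of nonzero entries of the minimizer [17]. The best possible reduction factor per iteration, for both the squared distance and the objective gap, is therefore the number of nonzero entries divided by the number of measurements. Here $d\to\infty$ first and $n\to\infty$ afterwards.

## 6 Conclusions and future work

For a Gaussian operator and under Assumption 3.2, the trade-off asked for in [1] is the recursion (3.1). The relative error depends on the problem only through the Hermite weights of its two proximal operators at the calibrated step sizes. The same iteration is optimal at every depth. Compared with suitably tuned and started PDHG, training can reduce the squared error by at most a factor of two.

Three questions remain open.

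- For inverse problems, Theorem 5.2 determines the optimal error only up to a constant factor. An exact formula must also describe what the solver learns about $x_{\rm true}$.
- Algorithm 3.4 is exactly optimal for the distance to the solution. We do not know the exact optimum at a given depth when the loss is the objective value.
- Our proof does not cover structured operators such as the Radon transform. Rotationally invariant operators with prescribed singular values are a natural next case.

## References

[1] S. Banert, A. Ringh, J. Adler, J. Karlsson and O. Öktem. Data-driven nonsmooth optimization. *SIAM J. Optim.* 30 (2020). arXiv:1808.00946.

[2] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* 2nd ed., Springer, 2017.

[3] M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory* 58 (2012).

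[4] R. Berthier, A. Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9 (2020).

[5] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325 (2014).

[6] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[7] M. Celentano, A. Montanari and Y. Wu. The estimation error of general first order methods. *COLT*, 2020.

[8] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40 (2011).

[9] P. Deift and T. Trogdon. The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. *Quart. Appl. Math.* 79 (2021).

[10] D. L. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. *Proc. Natl. Acad. Sci. USA* 106 (2009).

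[11] D. L. Donoho and A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166 (2016).

[12] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50 (1985).

[13] K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

[14] S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

[15] M. Li and P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.

[16] T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.* 117 (2022).

[17] L. Miolane and A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49 (2021).

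[18] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. *FOCS*, 2019.

[19] A. Montanari and Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101, 2022.

[20] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185 (2021).

[21] F. Pedregosa and D. Scieur. Acceleration through spectral density estimation. *ICML*, 2020.

[22] S. Rangan, P. Schniter, A. K. Fletcher and S. Sarkar. On the convergence of approximate message passing with arbitrary matrices. *IEEE Trans. Inform. Theory* 65 (2019).

[23] M. Sucker, J. Fadili and P. Ochs. Learning-to-optimize with PAC-Bayesian guarantees: theoretical considerations and practical implementation. arXiv:2404.03290, 2024.

[24] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.
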